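# Sharp Neighborhood Bounds for Reranking in Undirected and Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many unlabeled nodes of a graph can hit a positive label before a negative one, within $T$ steps of a random walk, with probability at least $\alpha\in(0,1)$. Sarkar and Moore bounded this number for undirected graphs by $T/\alpha$ times a ratio of degrees, and left the directed case open. For undirected graphs we replace $T/\alpha$ by $1/(1-(1-\alpha)^{1/T})$, which is optimal for every $T$ and $\alpha$. We then treat directed graphs in which every edge has a reverse edge whose weight is within a factor $\kappa$ of its own. For fixed $\kappa>1$ and fixed $\alpha$ the optimal factor is

$$\exp\Big(\gamma T+\Phi^{-1}(1-\alpha)\sqrt{2\gamma T}+O(T^{1/3}\ln T)\Big),$$

where $\gamma=\cosh\ell-1$, $\ell+\sinh\ell=\ln\kappa$, and $\Phi$ is the standard normal distribution function. For the same graphs we give an explicit bound for all $T$, and the exact growth rate when $\kappa$ is fixed and $\alpha$ decays exponentially in $T$. For fixed $\alpha$, the optimal factor is $O(T)$ if and only if $\ln\kappa=O(T^{-1/2})$.

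**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; H.3.3 [Information Systems]: Information Storage and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** random walk, harmonic function, hitting probability, directed graph

## 1. INTRODUCTION

Search in citation and social networks can be refined by letting a user mark a few results as relevant or irrelevant. Sarkar and Moore [8] rerank the nodes by $f^T(i)$, the probability that a random walk from $i$ meets a positive label before a negative one within $T$ steps. Their branch and bound algorithm grows a neighborhood of the labels until no node outside it can score above a threshold $\alpha$. This can be fast only if few nodes have a high score. How many can there be?

Let $S$ be the set of unlabeled nodes with $f^T(i)\ge\alpha$, let $L_p$ be the set of positive nodes, and let $d$ denote weighted degree. Theorem 5.1 of [8] states that in an undirected graph

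$$|S|\le\frac{\sum_{p\in L_p}d(p)}{\min_{i\in S}d(i)}\cdot\frac T\alpha.\tag{1}$$

The proof relies on reversibility, and its authors remark that general directed graphs are hard to handle. Their experiments, however, use directed graphs. In their two-layered DBLP graph a citation link is ten times as heavy as its reverse, so (1) does not apply.

We study the best factor that can replace $T/\alpha$ when the weights of opposite edges differ by a ratio of at most $\kappa$. For $\kappa=1$ we find it exactly. For fixed $\kappa>1$ and fixed $\alpha$ we find the first two terms of its logarithm as $T\to\infty$. When $\kappa=10$ the factor grows roughly like $1.83^T$, whereas the argument behind (1) gives $10^T$. We also determine how much asymmetry a bound linear in $T$ can tolerate. For simple unweighted undirected graphs and even $T$, we give a sharp bound in which the minimum degree does not appear.

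Section 2 reviews related work, and section 3 explains the difficulty caused by direction. Section 4 fixes the notation. The theorems are in section 5, and the extremal graphs and numerical comparisons in section 6. Proofs are in the appendix.

## 2. PREVIOUS WORK

Harmonic functions were applied to semi-supervised learning in [12], and the $T$-step version studied here comes from [8]. We first discuss bounds on escape probabilities, then walk inequalities, and finally results related to our directed bounds.

Spielman and Teng [9] show that a lazy walk, started from the degree distribution on a set of conductance $\phi$, leaves the set within $t$ steps with probability at most $t\phi/2$. Their argument already allows the numerator in (1) to be replaced by the weight of the edges entering $L_p$, but it keeps the factor $T/\alpha$.

Oveis Gharan and Trevisan [6] show that the same walk stays inside with probability at least $(1-\phi/2)^t$. They also show that starting nodes making up half of the volume each stay with probability at least $\frac1{200}(1-3\phi/2)^t$. In our problem the set consists of all unlabeled nodes, so half of its volume is far too large an exception. Our undirected inequality applies to every level set. It implies their first bound and improves the second to $(1-\phi)^t$.

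The first of those bounds is a form of the Blakley–Roy inequality [3]. Stronger inequalities for total walk counts were proved by Sağlam [7], Blekherman and Raymond [4], and Wilson [11]. We need a version that takes a root separately at each starting node. We obtain it by averaging logarithms along a stationary walk, a method due to Alon, Hoory and Linial [1] and closely related to the entropy proofs in those papers.

For directed graphs, Andersen et al. [2] bound the number of large contributors to a node's PageRank in terms of that PageRank, which depends on the whole graph. Our bounds use only $\kappa$ and the edges entering the positive labels. Virág [10] shows that biased walks on a path are asymptotically the fastest reversible walks for a given distance and volume. Our extremal directed graphs are also biased paths, and like him we use the Laplace transform of the hitting time. Our upper bounds, however, allow nonreversible walks. Summing against an exponential weight is familiar from heat kernel estimates [5], and touching a solution from above by a model solution is a standard maximum principle argument.

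## 3. MOTIVATION

Some restriction on direction is necessary. Let $n$ nodes each have a single edge to a node $x$, and let the only edge out of $x$ lead to a positive node. All these nodes have $f^2=1$, however large $n$ is, although only one edge enters the label.

Now suppose that $w_{ij}\le\kappa w_{ji}$ for all $i,j$. Reversing a path edge by edge gives $d(i)P^t(i,p)\le\kappa^t d(p)P^t(p,i)$. The proof of (1) then works with $\kappa+\dots+\kappa^T$ in place of $T$.

This estimate ignores a tradeoff. Picture layers around the label, each $e^y$ times as large as the previous one, with every inward edge $\kappa$ times as heavy as its reverse. A walk moves inward at speed $(\kappa-e^y)/(\kappa+e^y)$. Larger layers hold more nodes, but they also slow the walk down. The volume that reaches the label in time $T$ is about

$$\exp\Big(Ty\,\frac{\kappa-e^y}{\kappa+e^y}\Big).$$

The largest possible coefficient of $T$ here is the constant $\gamma$ of the abstract. We will show that no graph with the same $\kappa$ does better, either in this term or in the next term, of order $\sqrt T$.

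## 4. T-STEP HARMONIC FUNCTIONS AND THEIR LEVEL SETS

Graphs are finite, with weights $w_{ij}\ge0$, and may have loops. The nodes are divided into positive nodes $L_p$, negative nodes $L_n$ and unlabeled nodes $U$. The out-degree $d(i)=\sum_jw_{ij}$ is assumed positive on $U$, and $P(i,j)=w_{ij}/d(i)$.

For all $t\ge0$, set $f^t=1$ on $L_p$ and $f^t=0$ on $L_n$. For $i\in U$ set

$$f^0(i)=0,\qquad f^t(i)=\sum_jP(i,j)f^{t-1}(j).$$

These values are nondecreasing in $t$. Throughout, $T\ge1$ is an integer and $0<\alpha<1$. Define

$$S=\{i\in U: f^T(i)\ge\alpha\},\qquad \mathrm{vol}(S)=\sum_{i\in S}d(i),\qquad c=\sum_{i\in U}\sum_{p\in L_p}w_{ip}.$$

The positive nodes themselves are not counted in $S$.

A graph has *asymmetry at most $\kappa$* if $w_{ij}\le\kappa w_{ji}$ for all $i,j$. Undirected graphs are the case $\kappa=1$. We write $K=\ln\kappa$, and note that $c\le\kappa\sum_{p\in L_p}d(p)$. Our object of study is

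$$N_\kappa(T,\alpha)=\sup\frac{\mathrm{vol}(S)}c,$$

the supremum being over all labeled graphs with asymmetry at most $\kappa$ and $c>0$. For nonempty $S$ it gives

$$|S|\le\frac{c}{\min_{i\in S}d(i)}\,N_\kappa(T,\alpha).\tag{2}$$

No smaller factor works in (2). To see this, replace each $i\in U$ by $n_i=\lceil Md(i)\rceil$ copies, and put $n_i=1$ for labeled nodes. Give weight $w_{ij}/(n_in_j)$ to the edge from each copy of $i$ to each copy of $j$. This preserves $f^T$, $c$, $\mathrm{vol}(S)$ and the asymmetry, while $|S|\min_Sd\to\mathrm{vol}(S)$ as $M\to\infty$.

### 4.1 The Conditional Measure

Let $\bar f^T$ be defined like $f^T$ with the two labels exchanged. The smoothed conditional measure of [8] is $g^T_\lambda=(f^T+\lambda)/(f^T+\bar f^T+2\lambda)$, with $\lambda>0$. For $1/2<b<1$, the inequality $g^T_\lambda(i)\ge b$ implies

$$f^T(i)\ge\alpha:=\frac{\lambda(2b-1)}{1-b}.$$

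The two are equivalent when there are no negative labels, as in all our extremal graphs. So whenever this $\alpha$ is below 1, our bounds and their sharpness carry over to the unlabeled nodes with $g_\lambda^T\ge b$.

## 5. NUMBER OF NODES WITH HIGH $f$ VALUE

### 5.1 Undirected Graphs

**THEOREM 5.1.** *In an undirected graph,*

$$\sum_{i\in U}d(i)\Big[1-\big(1-f^T(i)\big)^{1/T}\Big]\le c.\tag{3}$$

*For every $T$ and $\alpha$,*

$$N_1(T,\alpha)=\frac1{1-(1-\alpha)^{1/T}}.$$

By Bernoulli's inequality this factor is strictly below $T/\alpha$ when $T\ge2$. It is also at most $1+T/\ln\frac1{1-\alpha}$. Hence the gain over (1) is unbounded as $T\to\infty$ and $\alpha\to1$, while (1) is nearly optimal for small $\alpha$.

Inequality (3) controls all thresholds at once. It is the only constraint linking $c$ to the degrees and $T$-step scores of the unlabeled nodes, because any list of degrees and scores can be realized with equality (section 6.1).

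To compare with [6], label the complement of a set of conductance $\phi$ as positive, and add loops to make the walk lazy. Then $c/\mathrm{vol}(U)=\phi/2$. Applying Jensen's inequality and Markov's inequality to (3) gives the two claims made in section 2.

### 5.2 Unweighted Graphs

The minimum degree over $S$ is not known in advance, and a single leaf in $S$ reduces it to 1. The next bound avoids it.

**THEOREM 5.2.** *In a simple unweighted undirected graph, for even $T$,*

$$|S|\le\frac{c}{1-(1-\alpha)^{2/T}}.$$

*Equality is attained for every integer $c\ge1$ whenever $1/(1-(1-\alpha)^{2/T})$ is an integer.*

The right side is at most $cT/(2\alpha)$. So when $S$ contains a leaf, the theorem improves (1) by a factor of at least two at every threshold. For odd $T$ one can apply it with $T+1$.

### 5.3 Directed Graphs

For $0<s<1$ define

$$\rho(s)=\sup_{y\ge0}\frac{\kappa e^{sy}+e^{(1-s)y}}{\kappa+e^y}.$$

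We have $1\le\rho(s)\le\kappa$, since $e^{sy}+e^{(1-s)y}\le1+e^y$. For example, $\rho(1/2)=(\kappa+1)/(2\sqrt\kappa)$.

**THEOREM 5.3.** *For all $\kappa\ge1$, $T\ge1$ and $\alpha,s\in(0,1)$,*

$$N_\kappa(T,\alpha)\le eT\left(\frac{\rho(s)^{T-1}}{\alpha}\right)^{1/s}.\tag{4}$$

*In particular,*

$$N_\kappa(T,\alpha)\le eT\exp\Big[\Big(\sqrt{\ln(1/\alpha)}+K\sqrt{T/8}\Big)^2\Big].\tag{5}$$

At $\kappa=1$ the bound (5) is $eT/\alpha$, so it extends (1) to directed graphs at the cost of a factor $e$. Our main theorem determines the asymptotics of $N_\kappa$.

**THEOREM 5.4.**

*(a) Fix $\kappa>1$ and $\alpha\in(0,1)$. Let $\ell>0$ solve $\ell+\sinh\ell=\ln\kappa$, and let $\gamma=\cosh\ell-1$. As $T\to\infty$,*

$$\ln N_\kappa(T,\alpha)=\gamma T+\Phi^{-1}(1-\alpha)\sqrt{2\gamma T}+O(T^{1/3}\ln T),$$

*where the implied constant depends only on $\kappa$ and $\alpha$.*

*(b) Fix $\kappa>1$ and $a>0$. Then*

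$$\lim_{T\to\infty}\frac1T\ln N_\kappa(T,e^{-aT})=\min_{0<s<1}\frac{a+\ln\rho(s)}s.$$

*(c) Fix $\alpha\in(0,1)$ and let $\kappa_T\ge1$. Then $N_{\kappa_T}(T,\alpha)=O(T)$ if and only if $\ln\kappa_T=O(T^{-1/2})$.*

The rate $\gamma$ is always below the rate $K$ obtained by reversing paths, and $\gamma\sim K^2/8$ as $\kappa\to1$. Part (b) says that (4), with the best $s$, has the correct exponent for every exponentially small threshold. Part (c) says that a bound linear in $T$ survives up to a horizon of order $1/K^2$. Reversing paths guarantees this only up to order $1/K$.

## 6. RESULTS ON EXTREMAL GRAPHS

### 6.1 Cliques and Stars

Take any $d_i>0$ and $q_i\in[0,1]$. Join node $i$ to a positive node by an undirected edge of weight $d_iq_i$, and give it a loop of weight $d_i(1-q_i)$. Then $d(i)=d_i$ and $f^T(i)=1-(1-q_i)^T$, so (3) is an equality. Equality also holds in every unweighted clique with positive labels only.

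Next take a star with $n$ leaves, one of them positive. Here $c=1$. For even $T$, a walk from any of the $n$ unlabeled nodes gets $T/2$ chances to step from the center to the label. Hence $f^T=1-(1-1/n)^{T/2}$ at all of them. Disjoint copies of this star give equality in Theorem 5.2.

### 6.2 Biased Paths

For $y>0$ let $H_y$ have nodes $0,\dots,T+1$, with node 0 positive and the others unlabeled. For $1\le k\le T+1$ set

$$w_{k,k-1}=e^{(k-1)y},\qquad w_{k-1,k}=e^{(k-1)y}/\kappa.$$

Then $c=1$ and $d(k)\ge e^{(k-1)y}$ for $k\ge1$. From each of the nodes $1,\dots,T$, the walk moves toward 0 with probability $\kappa/(\kappa+e^y)$.

Let $B_t$ be a sum of $t$ independent signs, each equal to $+1$ with this probability. Suppose $1\le k\le T$ and $B_T\ge k$. Then $k-B_t$ reaches 0 by time $T$, and it has no time to visit $T+1$ first. So $f^T(k)\ge\Pr(B_T\ge k)$, which gives

$$\ln N_\kappa(T,\alpha)\ge(k-1)y\quad\text{whenever }1\le k\le T\text{ and }\Pr(B_T\ge k)\ge\alpha.\tag{6}$$

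### 6.3 Effect of $\alpha$ and $\kappa$

Tables 1 and 2 evaluate the formulas of section 5. The values $T=10$ and $\kappa=10$ correspond to the two-layered experiments of [8].

**Table 1: Factors in the undirected bounds for $T=10$.**

| $\alpha$ | Bound (1) | Theorem 5.1 | Theorem 5.2 (compare when $\min_S d=1$) |
|---|---|---|---|
| 0.1 | 100 | 95.4 | 48.0 |
| 0.5 | 20 | 14.9 | 7.7 |
| 0.9 | 11.1 | 4.9 | 2.7 |
| 0.99 | 10.1 | 2.7 | 1.7 |

**Table 2: Asymptotic growth per step for fixed $\alpha$.**

| $\kappa$ | Reversing paths | Optimal value $e^\gamma$ |
|---|---|---|
| 2 | 2 | 1.06 |
| 10 | 10 | 1.83 |
| 100 | 100 | 7.46 |

## 7. CONCLUSION

We have found the exact form of the Sarkar–Moore bound for undirected graphs, and extended it with sharp growth rates to directed graphs of bounded asymmetry. These results bound the set of high-scoring nodes. They do not bound the additional nodes that a particular expansion heuristic may visit. The true order of the error term in Theorem 5.4(a) remains open.

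## 8. REFERENCES

[1] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 2002.

[2] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. In *Proc. WAW*, 2007.

[3] G. R. Blakley and P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.*, 1965.

[4] G. Blekherman and A. Raymond. Proof of the Erdős–Simonovits conjecture on walks. arXiv:2009.10845, 2020.

[5] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 1987.

[6] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *Proc. FOCS*, 2012.

[7] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. FOCS*, 2018.

[8] P. Sarkar and A. W. Moore. Fast dynamic reranking in large graphs. In *Proc. WWW*, 2009.

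[9] D. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.*, 2013.

[10] B. Virág. Fast graphs for the random walker. *Probab. Theory Related Fields*, 2002.

[11] C. Wilson. A general inequality for walks in graphs. arXiv:2609.11846, 2026.

[12] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *Proc. ICML*, 2003.

## APPENDIX

### A. Undirected graphs

**LEMMA A.1.** *Let $Q$ be a nonnegative square matrix with $d(i)Q_{ij}=d(j)Q_{ji}$, where all $d(i)>0$. Put $u_t=Q^t\mathbf 1$. For every integer $t\ge1$,*

$$\sum_id(i)\,u_t(i)^{1/t}\ge\sum_id(i)\,u_1(i).$$

**Proof:** If $u_1(i)=0$, then row $i$ and column $i$ of $Q$ vanish, and we discard $i$. If no index remains, both sides are zero. Otherwise put

$$Z=\sum_id(i)u_1(i),\qquad\nu_i=\frac{d(i)u_1(i)}Z,\qquad R_{ij}=\frac{Q_{ij}}{u_1(i)}.$$

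The matrix $R$ is stochastic, and $\nu$ is stationary for it because $\nu_iR_{ij}$ is symmetric. Since $u_t(i)=u_1(i)\sum_jR_{ij}u_{t-1}(j)$, all $u_t(i)$ are positive, and concavity gives

$$\ln u_t(i)\ge\ln u_1(i)+\sum_jR_{ij}\ln u_{t-1}(j).$$

Averaging over $\nu$ and iterating, we get $\sum_i\nu_i\ln u_t(i)\ge t\sum_i\nu_i\ln u_1(i)$. By Jensen's inequality,

$$\sum_id(i)u_t(i)^{1/t}=Z\sum_i\nu_i\frac{u_t(i)^{1/t}}{u_1(i)}\ge Z\exp\sum_i\nu_i\Big(\frac{\ln u_t(i)}t-\ln u_1(i)\Big)\ge Z.\qquad\square$$

**Proof of Theorem 5.1:** We first remove the negative labels. Delete the edges between $L_n$ and $L_p$, discard negative nodes of degree zero, and make the other negative nodes unlabeled. This preserves $c$. On the original set $U$ it preserves degrees and can only increase $f^T$. So we may assume $L_n=\emptyset$.

Let $Q$ be the restriction of $P$ to $U$. Then $u_T=1-f^T$ and $\sum_Ud(i)u_1(i)=\mathrm{vol}(U)-c$, so Lemma A.1 gives (3).

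Each $i\in S$ contributes at least $d(i)(1-(1-\alpha)^{1/T})$ to the left side of (3). This proves the upper bound on $N_1$. The first graph of section 6.1, with all $q_i=1-(1-\alpha)^{1/T}$, attains it. $\square$

**Proof of Theorem 5.2:** The same reduction lets us assume $L_n=\emptyset$. The connected components of the graph induced on $U$ can be treated separately, since $|S|$ and $c$ add over them. So assume that $U$ is connected and $n=|S|\ge1$.

Let $c_i$ be the number of positive neighbors of $i$, and let $q=1-(1-\alpha)^{2/T}$. Lemma A.1, applied to $Q^2$ with $t=T/2$, gives

$$q\,\mathrm{vol}(S)\le\sum_{i\in U}d(i)f^2(i)=c+\sum_{j\in U}(d(j)-c_j)\frac{c_j}{d(j)}=2c-\sum_{j\in U}\frac{c_j^2}{d(j)}.\tag{7}$$

Every component $D$ of the graph induced on $S$ has an edge to $L_p$. Indeed, choose $i\in D$ and $t$ with $f^t(i)\ge\alpha$ and $t$ as small as possible. Some neighbor $j$ of $i$ has $f^{t-1}(j)\ge\alpha$. If $j$ were unlabeled it would lie in $D$, contradicting minimality.

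Each $D$ has at least $|D|-1$ internal edges. If every $D$ has at least two edges leaving it, then $\mathrm{vol}(S)\ge2n$, and (7) gives $qn\le c$.

Otherwise some $D$ has just one edge leaving it, and that edge leads to $L_p$. Since $U$ is connected, $D=S=U$ and $c=1$. The unlabeled end of that edge has degree at most $n$, because the graph is simple. Now (7) gives $q(2n-1)\le2-1/n$, that is, $qn\le1=c$.

The equality cases are in section 6.1. $\square$

### B. Directed graphs

The next lemma takes the place of reversibility. One can think of $z_i$ as the depth of node $i$, scaled so that volume grows like $e^z$.

**LEMMA B.1.** *Consider a graph with asymmetry at most $\kappa$. Let $\Gamma:\mathbb R\to\mathbb R$ be nondecreasing with a finite limit $\Gamma(-\infty)$, and let $m$ satisfy*

$$\overline\Gamma(y):=\frac{\kappa\Gamma(y)+e^y\Gamma(-y)}{\kappa+e^y}\le m\qquad\text{for all }y\ge0.\tag{8}$$

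*Assign $z_i\in[0,\infty]$ to the nodes, with $z=0$ on $L_p$ and $z=\infty$ on $L_n$. Suppose that for some $\epsilon>0$, every $i\in U$ with $z_i<\infty$ satisfies*

$$\sum_jP(i,j)\Gamma(z_i-z_j)\ge m+\epsilon.\tag{9}$$

*Then*

$$\sum_{i\in U}d(i)e^{-z_i}\le\frac c\epsilon\,\sup_{y\ge0}e^{-y}\big(\Gamma(y)-m\big)_+.$$

**Proof:** Let $U'=\{i\in U:z_i<\infty\}$. By (9),

$$\epsilon\sum_{i\in U'}d(i)e^{-z_i}\le\sum_{i\in U'}\sum_jw_{ij}e^{-z_i}\big(\Gamma(z_i-z_j)-m\big).$$

Taking $y=0$ in (8) gives $\Gamma(0)\le m$. So the terms with $j=i$ or $z_j=\infty$ are nonpositive.

For distinct $i,j\in U'$ with $y=z_i-z_j\ge0$, the terms $(i,j)$ and $(j,i)$ add up to

$$e^{-z_i}\Big[w_{ij}\big(\Gamma(y)-m\big)+w_{ji}e^y\big(\Gamma(-y)-m\big)\Big].$$

If $\Gamma(y)\le m$, both summands are nonpositive. If $\Gamma(y)>m$, replacing $w_{ij}$ by $\kappa w_{ji}$ cannot decrease the bracket, and the result is nonpositive by (8).

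Only the terms with $j\in L_p$ remain. Their weights sum to at most $c$, which gives the claim. $\square$

**Proof of Theorem 5.3:** Write $\rho=\rho(s)$ and $\mu=\rho(1+s/T)$. Let $\tau$ be the time at which the walk first meets a label if that label is positive, and let $\tau=\infty$ otherwise. Put $h_i=\mathbb E_i\mu^{-\tau}\in[0,1]$. Then $\sum_jP(i,j)h_j=\mu h_i$ for $i\in U$.

Apply Lemma B.1 with

$$z_i=-\tfrac1s\ln h_i,\qquad\Gamma(y)=e^{sy},\qquad m=\rho,\qquad\epsilon=\rho s/T.$$

Condition (8) is the definition of $\rho$. Condition (9) holds with equality, since $\Gamma(z_i-z_j)=h_j/h_i$.

If $e^{sy}\ge\rho$, write $e^{sy}=\rho e^{sx}$ with $x\ge0$. By convexity $e^{sx}-1\le s(e^x-1)$, so

$$e^{-y}(e^{sy}-\rho)=\rho^{1-1/s}e^{-x}(e^{sx}-1)\le s\rho^{1-1/s}.$$

The lemma therefore gives $\sum_Ud(i)h_i^{1/s}\le cT\rho^{-1/s}$. On $S$ we have $h_i\ge\alpha\mu^{-T}$. Since $(1+s/T)^{T/s}\le e$, this proves (4).

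For (5), let $\varphi(s,y)$ be the logarithm of the ratio that defines $\rho(s)$:

$$\varphi(s,y)=\ln\cosh\Big(\frac{K-y}2+sy\Big)-\ln\cosh\frac{K-y}2.$$

Both $\ln\cosh x$ and $x^2/2-\ln\cosh x$ increase with $|x|$. Hence $\ln\cosh x-\ln\cosh x'\le\frac12(x^2-x'^2)_+$, and

$$\varphi(s,y)\le\frac{sy}2\big(K-(1-s)y\big)_+\le\frac{sK^2}{8(1-s)}.\tag{10}$$

Substituting in (4) gives

$$N_\kappa(T,\alpha)\le eT\exp\Big(\frac{\ln(1/\alpha)}s+\frac{TK^2}{8(1-s)}\Big).$$

The infimum over $s\in(0,1)$ is (5). $\square$

We use two classical facts about sums of $T$ independent copies of a nonconstant sign $\sigma$.

- *Berry–Esseen.* The distribution function of the standardized sum is uniformly within $O(T^{-1/2})$ of $\Phi$.
- *Cramér.* For $\mathbb E\sigma<u<1$, the sum is at least $uT$ with probability $e^{-T(I(u)+o(1))}$. Here $I(u)=\sup_x(xu-\ln\mathbb Ee^{x\sigma})$ is strictly increasing on this range.

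**Proof of Theorem 5.4(a):** All constants depend only on $\kappa$ and $\alpha$, and $T$ is large. Put

$$A(y)=\frac{\kappa-e^y}{\kappa+e^y}=\tanh\frac{K-y}2,\qquad\beta=\sinh\ell=K-\ell.$$

Let $\xi$ equal $\beta$ with probability $\kappa/(\kappa+e^\beta)$ and $-\beta$ otherwise. Its mean is $\beta A(\beta)=\sinh\ell\,\tanh(\ell/2)=\gamma$, and its variance is $\beta^2-\gamma^2=2\gamma$. Let $W_t$ be a sum of $t$ independent copies of $\xi$, and put

$$x_T=\gamma T+\Phi^{-1}(1-\alpha)\sqrt{2\gamma T}.$$

*Lower bound.* By Berry–Esseen, $\Pr(W_T\ge x_T-C_0)\ge\alpha$ for some constant $C_0$. Apply (6) with $y=\beta$ and $k=\lfloor(x_T-C_0)/\beta\rfloor$. This $k$ lies in $[1,T]$ because $0<\gamma<\beta$. We obtain $\ln N_\kappa\ge x_T-O(1)$.

For the upper bound we compare an arbitrary graph with the walk $W_t$.

*Step 1: the test function.* Let $\theta=T^{-1/3}$ and $\Gamma=\max(\Gamma_1,\Gamma_2)$, where

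$$\Gamma_1(y)=\beta\,\frac{e^{\theta y}-\cosh\theta\beta}{\sinh\theta\beta},\qquad\Gamma_2(y)=\beta\,\frac{\cosh\theta\beta-e^{-\theta y}}{\sinh\theta\beta}.$$

The function $\Gamma$ is increasing and bounded below. It equals $\Gamma_1$ for $|y|\ge\beta$ and $\Gamma_2$ for $|y|\le\beta$. For smooth $G$ on $\mathbb R$ we claim that

$$|G''|\le\theta G'\ \text{ and }\ G(\pm\beta)=\pm\beta\quad\Longrightarrow\quad G\le\Gamma.\tag{11}$$

Indeed, $G''\le\theta G'$ says that $G$ is concave in the variable $e^{\theta y}$. In that variable $\Gamma_1$ is affine, and it agrees with $G$ at $y=\pm\beta$. So $G\le\Gamma_1$ for $|y|\ge\beta$. Likewise, $G''\ge-\theta G'$ says that $G$ is convex in $e^{-\theta y}$, so $G\le\Gamma_2$ for $|y|\le\beta$.

*Step 2: condition (8).* Splitting $\Gamma$ into odd and even parts gives

$$\overline\Gamma(y)=\frac\beta{\sinh\theta\beta}\Big(A(y)\sinh\theta y+|\cosh\theta y-\cosh\theta\beta|\Big).$$

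First let $y\ge2K$. Since $\theta\le1/2$, we have $-A(y)\ge\tanh(\theta y/2)$, and so $A(y)\sinh\theta y\le1-\cosh\theta y$. As $y>\beta$, it follows that $\overline\Gamma(y)\le0$.

Now let $0\le y\le2K$. Uniformly on this interval, $\beta\sinh\theta y/\sinh\theta\beta=y+O(\theta^2)$ and $|\cosh\theta y-\cosh\theta\beta|\le\theta|y-\beta|\sinh(2\theta K)$. Hence

$$\overline\Gamma(y)\le yA(y)+C_1\theta|y-\beta|+C_1\theta^2.$$

Also,

$$\frac{d}{dy}\big(yA(y)\big)=\frac{\sinh(K-y)-y}{2\cosh^2((K-y)/2)}.$$

The numerator vanishes at $\beta$ and has slope at most $-2$. The denominator is at most $2\cosh^2(K/2)$. Integrating from $\beta$ gives

$$yA(y)\le\gamma-\frac{(y-\beta)^2}{2\cosh^2(K/2)}.$$

Completing the square, we conclude that (8) holds with $m=\gamma+C\theta^2$ for some constant $C>0$.

*Step 3: the depths.* Put $\delta=1/T$ and $\eta=2(C+1)\theta^2$, and define

$$\chi(x)=\frac{1+\delta}{1+\delta e^{-\theta x}},\qquad F(t,z)=\mathbb E\,\chi(W_t+\eta t-z).$$

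The logistic function $\chi$ satisfies $\chi'>0$ and $|\chi''|\le\theta\chi'$. Each $F(t,\cdot)$ is continuous and decreases strictly to $F(t,\infty)=0$, and $F(0,0)=1$.

Since $\mathbb E\xi>0$ and $\theta$ is small, $\mathbb Ee^{-\theta\xi}\le1$. By Jensen's inequality,

$$F(t,0)\ge\frac{1+\delta}{1+\delta\,\mathbb Ee^{-\theta W_t}}\ge1.$$

For every node of the given graph we may therefore define

$$z_i=\sup\{z\ge0:\ f^t(i)\le F(t,z)\text{ for all }0\le t\le T\}.$$

Then $z_i=0$ on $L_p$, and $z_i=\infty$ exactly when $f^T(i)=0$. By continuity, $f^t(j)\le F(t,z_j)$ for all nodes $j$ and all $t\le T$.

*Step 4: condition (9).* Let $i\in U$ with $z_i<\infty$. By maximality of $z_i$, we have $f^t(i)=F(t,z_i)$ for some $t\le T$. Moreover $t\ge1$, because $f^0(i)=0$. Put $G(y)=F(t-1,z_i-y)$. Then

$$\mathbb E\,G(\xi+\eta)=F(t,z_i)=\sum_jP(i,j)f^{t-1}(j)\le\sum_jP(i,j)G(z_i-z_j).$$

The inequality between the two outer expressions is preserved if we compose $G$ with an increasing affine map. So are the properties $G'>0$ and $|G''|\le\theta G'$, which $G$ inherits from $\chi$. We may thus assume $G(\pm\beta)=\pm\beta$. Then $\mathbb EG(\xi)=\gamma$, and $G\le\Gamma$ by (11).

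By the mean value theorem, $G'=1$ somewhere in $[-\beta,\beta]$. Since $|(\ln G')'|\le\theta$, we get $G'\ge e^{-\theta(2\beta+1)}\ge1/2$ on $[-\beta,\beta+1]$. As $\eta\le1$,

$$\sum_jP(i,j)\Gamma(z_i-z_j)\ge\mathbb E\,G(\xi+\eta)\ge\gamma+\eta/2=m+\theta^2.$$

This is (9) with $\epsilon=\theta^2$.

*Step 5: the volume.* For $y\le\beta$ we have $\Gamma(y)\le\beta$. For $y\ge\beta$ we have $\Gamma(y)\le(e^{\theta y}-1)/\theta\le e^y-1$. Since $m>0$, Lemma B.1 gives

$$\sum_{i\in U}d(i)e^{-z_i}\le(1+\beta)\,c/\theta^2.\tag{12}$$

Let $R=(2/\theta)\ln T$. Then $\chi\le1+\delta$ everywhere, and $\chi(x)\le\delta$ for $x<-R$. So every $i\in S$ satisfies

$$\alpha\le F(T,z_i)\le\Pr(W_T\ge z_i-\eta T-R)+\delta.$$

By Berry–Esseen,

$$z_i\le x_T+\eta T+R+O(1)=x_T+O(T^{1/3}\ln T).$$

Substituting in (12) gives $\ln(\mathrm{vol}(S)/c)\le x_T+O(T^{1/3}\ln T)$, uniformly over graphs. $\square$

**Proof of Theorem 5.4(b):** By (4), the upper limit is at most $(a+\ln\rho(s))/s$ for every $s$. It suffices to find one $s$ for which the lower limit is at least this value.

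Put $r=1-2s\in(-1,1)$. Then

$$2\,\partial_y\varphi=\tanh\frac{K-y}2-r\tanh\frac{K-ry}2.$$

This is positive at $y=0$ and tends to $|r|-1<0$ as $y\to\infty$. At any zero, the identity $\tanh'=1-\tanh^2$ gives $4\,\partial_y^2\varphi=r^2-1<0$. So there is exactly one zero $y_s>0$. It maximizes $\varphi(s,\cdot)$, and it is continuous in $s$ by the implicit function theorem.

Since $\ln\rho(s)=\varphi(s,y_s)>0$, inequality (10) forces $y_s<K/(1-s)$. Hence

$$u_s:=\tanh\Big(\frac{K-y_s}2+sy_s\Big)>\max\big(0,A(y_s)\big).$$

Let $\sigma$ be the sign associated with $H_{y_s}$ in section 6.2. It has mean $A(y_s)$, and $\mathbb Ee^{sy_s\sigma}=\rho(s)$. The derivative of $\ln\mathbb Ee^{x\sigma}$ at $x=sy_s$ is $u_s$. Its Cramér rate at $u_s$ is therefore

$$a_s=sy_su_s-\ln\rho(s).$$

As $s\to0$, we have $0\le a_s\le sK/(1-s)\to0$. As $s\to1$, we have $y_s\to\infty$, because the limiting equation $\tanh\frac{K-y}2+\tanh\frac{K+y}2=0$ has no solution. Then $u_s\to1$, and $a_s\to\infty$ since $\rho\le\kappa$. By continuity we can choose $s$ with $a_s=a$.

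Take any $u$ with $\max(0,A(y_s))<u<u_s$. By Cramér's theorem, $\Pr(B_T\ge\lceil uT\rceil)\ge e^{-aT}$ for large $T$. By (6), the lower limit is at least $uy_s$. Letting $u\to u_s$ gives $u_sy_s=(a+\ln\rho(s))/s$. $\square$

**Proof of Theorem 5.4(c):** Sufficiency follows from (5).

For necessity, first let $K=M/\sqrt T$ with $M>0$ fixed and $T$ large. Put

$$y=K/2\le1,\qquad\epsilon=(1-\alpha)/5,\qquad n=\lfloor\epsilon yT\rfloor.$$

In $H_y$, multiply both weights between nodes 0 and 1 by $1/(\epsilon yT)$. The asymmetry is unchanged, and now $c=1/(\epsilon yT)$.

The walk on this graph is the same as on an undirected path whose edge $\{k-1,k\}$ has weight $b_k$, where $b_1=c$ and $b_k=e^{-(k-1)y}$ for $k\ge2$. Let $m_k$ be the expected time to go from $k$ to $k-1$. Conditioning on the first step gives $b_km_k=b_k+b_{k+1}+b_{k+1}m_{k+1}$, with $m_{T+1}=1$. Hence

$$m_k=1+\frac2{b_k}\sum_{j>k}b_j.$$

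Thus $m_1\le1+2/(cy)$, and $m_k\le1+2/y$ for $k\ge2$. From any node $k\le n$, the expected time to reach 0 is at most

$$n+\frac{2n}y+\frac2{cy}\le5\epsilon T=(1-\alpha)T.$$

By Markov's inequality, the nodes $1,\dots,n$ lie in $S$. The nodes $2,\dots,n$ have out-degree at least 1 in the directed graph, so

$$N_\kappa(T,\alpha)\ge\frac{n-1}c=(1+o(1))\,\frac{\epsilon^2M^2}4\,T.$$

Finally, $N_\kappa$ is nondecreasing in $\kappa$. If $\sqrt T\ln\kappa_T$ is unbounded, then for every $M$ this lower bound applies to $N_{\kappa_T}$ for infinitely many $T$. So $N_{\kappa_T}(T,\alpha)/T$ is unbounded. $\square$
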